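# Bilinear Branching versus Enumeration: Sharp Bounds for the Linear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare Al-Khayyal's bilinear branch-and-bound algorithm, partitioning at optimal solutions of its linear subproblems, with methods that enumerate zero patterns. We construct unsolvable linear complementarity problems with $n$ violable pairs on which the algorithm, branching on the largest product, stops after polynomially many nodes however ties are broken. Every enumeration needs $2^{(1-\varepsilon)n}$ subproblems, even with a fixed number of levels of bound probing on those pairs and a moment relaxation of fixed order. To stay within a polynomial of a bilinear tree with $N$ nodes, order $\log N$ levels of probing are necessary in the worst case, and sufficient.

Conversely, if lower bounds may be raised by linear programming and partitions are well chosen, the algorithm reproduces a refutation by a complementarity tree with $E$ leaves using at most $E^{\log_2 3}$ leaves. This exponent is optimal. With the best choice of basic solutions and indices, the worst case is exactly $3^n$ leaves, without any nondegeneracy assumption. With an unfavorable choice, one degenerate pair makes the algorithm infinite on a positive definite problem of order two.

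Key Words: Bilinear Programming, Linear Complementarity Problem, Branch-and-Bound, Lower Bounds.

Abbreviated Title: Bilinear Branching versus Enumeration

---

In a 1986 report, Al-Khayyal [1] specializes the branch-and-bound method of Al-Khayyal and Falk [3] to the linear complementarity problem (LCP)

$$y=Mx+q,\qquad x\ge 0,\quad y\ge 0,\qquad x^Ty=0. \tag{1}$$

He gives a finite convergence argument for problems with nondegenerate solutions. He also compares the method with an enumeration procedure [2] that branches on the alternatives $x_i=0$ and $y_i=0$. The subproblems of the two methods roughly correspond, and enumeration was the faster on all seven test problems. One might therefore suspect that partitioning the ranges of the variables is only an indirect way of enumerating zero patterns.

To study this question, we seek a point with $x^Ty=0$, called a *solution*, in a general polytope $S\subset\mathbb R^{2n}_+$. Such problems can be put in the form (1).

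**Lemma 1** Let $S$ be the projection onto $(x,y)$ of a polytope $\{(x,y,w)\ge0: g(x,y,w)\ge 0\}$, where $w\in\mathbb R^k$ and $g$ is affine with $m$ components. This polytope is affinely isomorphic to the feasible set of an LCP of order $2n+k+m+1$. The $(x_i,y_i)$ are $n$ of its complementary pairs, and every other pair has a member that vanishes on the feasible set.

**Proof** Take unknowns $x,v\in\mathbb R^n$, $w\in\mathbb R^k$, $s\in\mathbb R^m$ and $s_0\in\mathbb R$, with respective partners $v$, $0$, $0$, $g(x,v,w)$ and $-s_0-\sum_j s_j$. Feasibility forces $s=0$ and $s_0=0$, and we put $y=v$. ∎

The additional pairs are never violated. We give them bounds valid on the whole feasible set and disregard them. Thus $n$ counts the violable pairs.

We recall the algorithm in geometric terms. For a box $B\subset\mathbb R^{2n}_+$, let

$$P(B)=S\cap\operatorname{conv}\{(x,y)\in B: x^Ty=0\}.$$

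The convex hull is a product of triangles, segments and points, and $P(B)$ increases with $B$. For a box $\Omega$ generated by the algorithm, $P(\Omega)$ is the set of feasible points with objective value zero in the linear subproblem (5) of [1].

The initial box $\Omega_0$ has zero lower bounds and contains $S$. In our examples it also contains $[0,1]^{2n}$. A box $\Omega$ is fathomed if $P(\Omega)=\emptyset$. Otherwise a point $(\bar x,\bar y)\in P(\Omega)$ is selected, and the algorithm stops if this is a solution. If it is not, an index $I$ with $\bar x_I\bar y_I>0$ is selected and $\Omega$ is replaced by

$$\begin{aligned}
\Omega^1&=\Omega\cap\{x_I\le\bar x_I,\ y_I\le \bar y_I\},\\
\Omega^2&=\Omega\cap\{x_I\ge\bar x_I,\ y_I\le \bar y_I\},\\
\Omega^4&=\Omega\cap\{x_I\le\bar x_I,\ y_I\ge \bar y_I\}.
\end{aligned}$$

Since $x_I/\bar x_I+y_I/\bar y_I\le1$ on $P(\Omega^1)$, we have

$$x_Iy_I\le \tfrac14\bar x_I\bar y_I\ \text{ on }P(\Omega^1),\qquad y_I=0\ \text{ on }P(\Omega^2),\qquad x_I=0\ \text{ on }P(\Omega^4). \tag{2}$$

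We call any tree obtained in this way a *run*. A run is *basic* if every selected point is a vertex of $P(\Omega)$. It is *standard* if $I$ always maximizes $\bar x_i\bar y_i$. This is the largest-gap rule of [3], because the convex envelopes of the products vanish on $P(\Omega)$.

The linearization step of [1, Section 2] may be added as a stopping test, and it may supply the partition point whenever that point lies in $P(\Omega)$. Our bounds do not cover partition points outside $P(\Omega)$. Such a point can be the upper corner of $\Omega$, in which case $\Omega^1=\Omega$.

In this paper we determine how far the conclusions of [1] can be strengthened. Section 1 gives unsolvable problems on which every standard run is exponentially smaller than every enumeration. It also finds, up to a constant factor, the depth of probing that enumeration needs to recover. Section 2 gives the exact exponent of the reverse comparison after one refinement of the algorithm. Section 3 gives the exact worst case of the best basic run and shows that nondegeneracy cannot be dropped for arbitrary runs. Related work is discussed in Section 4.

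## 1. Comparison with Enumeration

We use a broad definition of enumeration. A point *conforms* to a pattern $\sigma\in\{0,1\}^n$ if $x_i=0$ whenever $\sigma_i=0$, and $y_i=0$ whenever $\sigma_i=1$. For $\Sigma\subset\{0,1\}^n$, let

$$P_\Sigma(B)=S\cap\operatorname{conv}\{(x,y)\in B: (x,y)\text{ conforms to some }\sigma\in\Sigma\}.$$

An *enumeration* is a list of sets $\Sigma$, called subproblems, that cover $\{0,1\}^n$ and are all fathomed. In the simplest case, fathomed means that $P_\Sigma(\Omega_0)=\emptyset$.

On an unsolvable problem, the leaves of the procedure in [2] form such a list, as do the infeasibility cuts of logical Benders decomposition [10]. So do the leaves of any tree that branches by arbitrary linear disjunctions on the binary variables of the formulation $x_i\le u_{x_i}\sigma_i$, $y_i\le u_{y_i}(1-\sigma_i)$, where $u$ is the upper corner of $\Omega_0$.

We allow two stronger means of fathoming. The first is a better relaxation. Fix $\Sigma$. A box $B$ passes the *linear test* if $P_\Sigma(B)\neq\emptyset$. It passes the *moment test of order* $r\ge1$ if some linear functional $L$ on the polynomials in $(x,y)$ satisfies $L(1)=1$, vanishes on all multiples of each $x_iy_i$, and satisfies

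$$L(p^2g_1\cdots g_j)\ge0 \tag{3}$$

whenever $\deg p\le r$, $0\le j\le r$, and $g_1,\dots,g_j$ are affine and nonnegative on $P_\Sigma(B)$. These conditions include the reformulation-linearization [16] and semidefinite [11] relaxations of order $r$ in the variables $(x,y)$. If a box passes either test, so does every larger box.

The second is nested probing of the bounds on $x$ and $y$, in the manner of Lhomme [12]. Fix one of the tests. A box is *$0$-stable* if it passes the test. It is *$r$-stable* if every face obtained by fixing one of the $2n$ variables at one of its bounds contains an $(r-1)$-stable box. We say that $\Sigma$ is *fathomed at level $r$* if $\Omega_0$ contains no $r$-stable box.

Level 1 covers the usual tightening, in which a bound is replaced by the extreme value of its variable over the relaxation and the relaxation is rebuilt. No number of such steps can cut into a 1-stable box. Likewise, level $r$ covers the repeated deletion of end slices of the box that are refuted at level $r-1$. None of this work is charged to the enumeration.

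We now give the examples. Fix a rational $\beta\in(0,\frac12)$ and put

$$\gamma=\frac{\beta^2}{8},\qquad t=\Big\lfloor\log_4\frac1\gamma\Big\rfloor,\qquad \kappa=\frac{16}{\gamma^2}\ln\frac{144}{\gamma},$$

$$\eta=-\beta\log_2\beta-(1-\beta)\log_2(1-\beta).$$

Then $\eta<1$, and $\eta\to0$ as $\beta\to0$. For integers $1\le K\le\beta n/4$, let $S(n,K)$ consist of the points $(x,y)\ge0$ with

$$x_i+y_i\le1\ \text{ for all } i,\qquad \sum_{i=1}^n(x_i+y_i)\ge\beta n, \tag{4}$$

$$\sum_{i\in J}|x_i-y_i|\le\gamma K\ \text{ for all }J\text{ with }|J|=K. \tag{5}$$

Let $S'(n,K)\subset S(n,K)$ be obtained by replacing (5) with $\sum_{i=1}^n|x_i-y_i|\le\gamma K$. Put

$$N(n,K)=2\,(2etn/K)^K .$$

With auxiliary variables $w_i\ge|x_i-y_i|$, Lemma 1 turns $S'(n,K)$ into an LCP of order $6n+3$. Writing (5) as $2^K\binom nK$ linear inequalities turns $S(n,K)$ into an LCP of order $3n+2+2^K\binom nK\le N(n,K)$. In both cases the entries of $M$ are $0$ and $\pm1$.

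**Lemma 2** At every point of $S(n,K)$, fewer than $K$ indices satisfy $|x_i-y_i|>\gamma$, and some index satisfies $x_iy_i>\gamma$. In particular, neither example has a solution.

**Proof** The first assertion follows from (5). By (4), the indices with $|x_i-y_i|\le\gamma$ contribute at least $\beta n-K\ge3\beta n/4$ to $\sum(x_i+y_i)$. One of them has $x_i+y_i\ge3\beta/4$. Since $\gamma<\beta/4$, it satisfies

$$4x_iy_i=(x_i+y_i)^2-(x_i-y_i)^2>\frac{9\beta^2}{16}-\frac{\beta^2}{16}=4\gamma. \qquad ∎$$

**Theorem 3** Every standard run on $S(n,K)$ or $S'(n,K)$ has at most $N(n,K)$ nodes.

**Proof** By Lemma 2, every partition has $\bar x_I\bar y_I>\gamma$. Both factors are at most 1, so both exceed $\gamma$.

Consider a path from the root. The first partition on a given index has product at most $\frac14$, by (4). By (2), the $j$-th has product at most $4^{-j}$. Hence each index is used at most $t$ times, and every partitioned node has depth less than $tn$.

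A step to $\Omega^2$ or $\Omega^4$ forces $x_Iy_I=0$ and $|x_I-y_I|>\gamma$ in all later subproblems on the path. Such steps therefore use distinct indices. By Lemma 2, at most $K-1$ of them precede a node with $P(\Omega)\ne\emptyset$. The number of partitioned nodes is thus at most

$$\sum_{j=0}^{K-1}2^j\sum_{l=0}^{tn-1}\binom lj=\sum_{j=0}^{K-1}2^j\binom{tn}{j+1}\le 2^{K-1}\Big(\frac{etn}{K}\Big)^K .$$

Multiplying by three and adding the root gives the bound. ∎

The lower bound uses three standard facts.

* If $\Sigma\subset\{0,1\}^n$ and $|\Sigma|>2^{\eta n}$, there is an index set $R$ with $|R|\ge\beta n$ on which the members of $\Sigma$ realize all $2^{|R|}$ patterns. This follows from the Sauer–Shelah lemma [14] and the estimate $\sum_{j\le\beta n}\binom nj\le2^{\eta n}$.
* A sum of at most $K$ independent uniform signs exceeds $a>0$ with probability at most $e^{-a^2/(2K)}$ [9].
* A polynomial $p$ of degree at most $d$ in such signs satisfies Bonami's inequality $\mathbb E\,p^4\le9^d(\mathbb E\,p^2)^2$ [13, Chapter 9].

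**Theorem 4** In each of the following cases, every enumeration has at least $2^{(1-\eta)n}$ subproblems.

(a) The problem is $S'(n,K)$, and subproblems are fathomed at level $r\le\gamma K$ with the linear test.

(b) The problem is $S(n,K)$, and subproblems are fathomed at level $r$ with the moment test of order $r$, where $1\le r\le K/\kappa$.

**Proof** It suffices to show that a set $\Sigma$ with $|\Sigma|>2^{\eta n}$ is not fathomed. Let $R$ be the index set supplied by the first fact. Call a box *special of rank $k$* if

* the pairs outside $R$ are fixed at $(0,0)$;
* $k$ pairs in $R$ are fixed, each at $(1,0)$ or $(0,1)$;
* the remaining pairs, called free, range over $[0,1]^2$.

Every complementary point of a special box $B$ vanishes outside $R$, so it conforms to some member of $\Sigma$. Hence $P_\Sigma(B)=P(B)$.

Fixing one variable at one of its bounds in a special box of rank $k$ leaves a face that contains a special box of rank at most $k+1$. Suppose that all special boxes of rank at most $r$ pass the test. Induction on $j$ then shows that those of rank at most $r-j$ are $j$-stable. In particular, the box of rank zero is $r$-stable, as required. It remains to verify the test for a special box $B$ of rank at most $r$.

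For (a), set every free pair equal to $(\frac12,\frac12)$. Then $\sum(x_i+y_i)=|R|\ge\beta n$ and $\sum|x_i-y_i|\le r\le\gamma K$. This point belongs to $P(B)$.

For (b), note that $r\le\gamma K/4$, so the same point shows that $P(B)\neq\emptyset$. Let the free pairs take the values $(1,0)$ and $(0,1)$ independently and with equal probability, and let $L$ be expectation. Only (3) needs proof.

By Farkas' lemma and multilinearity, we may assume that each $g_l$ is the slack of a defining inequality of $P(B)$. Apart from those arising from (5), each slack is a nonnegative constant or a 0–1 valued affine function on the sample space. Constants can be dropped. A 0–1 valued factor equals its square and can be absorbed in $p$. We may therefore assume that $\deg p\le2r$ and that every $g_l$ has the form

$$g_l=\gamma K-\sum_{i\in J}\pm(x_i-y_i),\qquad |J|=K .$$

Let $F$ be the event that, for some $l$, the free pairs contribute more than $\gamma K/2$ to this sum. The differences $x_i-y_i$ of the free pairs are independent uniform signs, so $F$ has probability at most $re^{-\gamma^2K/8}$. The Cauchy–Schwarz and Bonami inequalities give

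$$\mathbb E(p^2 1_F)\le 9^r\sqrt r\,e^{-\gamma^2K/16}\,\mathbb E\,p^2 .$$

Outside $F$ we have $g_l\ge\gamma K/2-r\ge\gamma K/4$, and everywhere we have $|g_l|\le2K$. Consequently,

$$\begin{aligned}
L(p^2g_1\cdots g_j)&\ge\Big(\frac{\gamma K}{4}\Big)^j\Big[\mathbb E\,p^2-\big(1+(8/\gamma)^j\big)\,\mathbb E(p^21_F)\Big]\\
&\ge\Big(\frac{\gamma K}{4}\Big)^j\Big[1-(144/\gamma)^r e^{-\gamma^2K/16}\Big]\,\mathbb E\,p^2,
\end{aligned}$$

where we used $j\le r$ and $2\sqrt r\le2^r$. The last bracket is nonnegative because $K\ge\kappa r$. ∎

For fixed $\beta$ and $r$ we can keep $K$ fixed. Every standard run is then polynomial in $n$, while every enumeration needs $2^{(1-\eta)n}$ subproblems. Since $2^n$ always suffice, the exponent is nearly the largest possible.

The degree of the polynomial is large, but a smaller gap appears with modest constants. Take $n\ge74$, and impose (4) with $\beta=0.95$ together with $\sum|x_i-y_i|\le1$. Then $4x^Ty\ge0.9025n-1>8n/9$. Every standard partition has $\bar x_I\bar y_I>\frac29$, and hence $\bar x_I,\bar y_I>\frac13$. The count in Theorem 3 now gives $O(n^3)$ nodes. On the other hand, the special boxes show that a subproblem obtained by fixing at most $n/20$ pairs is not fathomed at level 1 with the linear test. Branching on $x_i=0$ or $y_i=0$ thus needs at least $2^{n/20}$ leaves, even with unlimited bound tightening.

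We next show that sufficiently deep probing does recover the advantage of the bilinear algorithm.

**Theorem 5** Suppose that $S$ has no solution and that some run ends with $N$ nodes. Then the single subproblem $\Sigma=\{0,1\}^n$ is fathomed with the linear test at every level $r\ge\log_2N$.

**Proof** First observe that a stable box in which $x_I$ has a positive lower bound can be replaced by its face $y_I=0$. At level zero this leaves $P$ unchanged. At a higher level, the face on which $y_I$ is largest contains a complementary point, so $y_I$ is already fixed at zero. The same holds with $x$ and $y$ interchanged.

We claim that if the box $\Omega$ of a node contains an $r$-stable box $B$, then its subtree has at least $2^r$ partitioned nodes. We use induction on the size of the subtree. Since $P(\Omega)\neq\emptyset$, the node is partitioned, which settles $r=0$. If $B$ lies in one child, apply the induction hypothesis there.

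Otherwise $B\not\subset\Omega^1$, and by symmetry we may assume that the upper bound of $x_I$ in $B$ exceeds $\bar x_I$. The corresponding face yields an $(r-1)$-stable box in $\Omega^2$. If the upper bound of $y_I$ exceeds $\bar y_I$, we obtain another in $\Omega^4$. If it does not, then the lower bound of $x_I$ is less than $\bar x_I$, because $B\not\subset\Omega^2$. The face at that bound yields an $(r-1)$-stable box in $\Omega^1$. In either case two subtrees have at least $2^{r-1}$ partitioned nodes each, proving the claim.

The run also has leaves, so an $r$-stable box in $\Omega_0$ implies $N>2^r$. ∎

The logarithm in Theorem 5 cannot be replaced by a function of smaller order. This remains so if we allow polynomially many subproblems and the moment test, and assume that all standard runs are short.

**Corollary 6** For every $c>0$ there is a $\delta>0$ such that, for arbitrarily large $N$, some unsolvable LCP of order at most $N$ has the following properties. Every standard run has at most $N$ nodes. Every enumeration with level and moment order $\lfloor\delta\log_2N\rfloor$ has more than $N^c$ subproblems.

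**Proof** Choose an integer $\rho\ge4/\beta$ with $(1-\eta)\rho>c\log_2(4et\rho)$, and let $1/\delta=\kappa\log_2(4et\rho)$. For $K\ge\kappa$, take $S(\rho K,K)$ and $N=(4et\rho)^K\ge N(\rho K,K)$. Then $\delta\log_2N=K/\kappa$ and $2^{(1-\eta)\rho K}>N^c$. Apply Theorems 3 and 4(b). ∎

## 2. Algorithmic Refinements

We now ask whether the bilinear algorithm can always keep up with enumeration. A *complementarity tree* is a binary tree in which each inner node has an index $I$, and its two children add the equations $x_I=0$ and $y_I=0$. The tree *refutes* a set if no point of the set satisfies all the equations of any one leaf.

Consider the following two subsets of $\{(x,y)\ge0: x_i+y_i\le1\text{ for all }i\}$:

$$S_1:\ \ \sum_i\min(x_i,y_i)\ge\tfrac12;\qquad\qquad S_2:\ \ x_i\ge y_i+\tfrac14\text{ for all }i,\quad\sum_iy_i\ge\tfrac18 .$$

Neither has a solution, and Lemma 1 turns each into an LCP of order $O(n)$. The set $S_2$ is refuted by a complementarity tree with $n+1$ leaves, since every branch $x_i=0$ is infeasible.

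**Lemma 7** Every finite run on $S_1$ has at least $3^n$ leaves, and every finite run on $S_2$ has at least $2^n$ leaves.

**Proof** At a node of depth less than $n$, some index has not yet been used.

For $S_1$, set that pair to $(\frac12,\frac12)$ and every other variable to its lower bound. This point lies in $P(\Omega)$. Hence all nodes of depth less than $n$ are partitioned.

For $S_2$, consider only nodes reached by steps to $\Omega^1$ and $\Omega^2$. Every partition has $\bar x_I>\frac14$, so all upper bounds on $x$ exceed $\frac14$. Set an unused pair to $(\frac38,\frac18)$, and every other pair to $(\max\{\frac14,\ell_i\},0)$, where $\ell_i$ is the lower bound on $x_i$. This point lies in $P(\Omega)$. Hence all such nodes of depth less than $n$ are partitioned. ∎

Thus no selection of points and indices makes the algorithm polynomially competitive with enumeration. One refinement removes the obstacle. In a *refined run*, the lower bound of any $x_i$ or $y_i$ may also be raised to the minimum of that variable over a nonempty $P(\Omega)$, after which the node is solved again. This creates no branches and loses no solutions. The linear program required is of the kind already used in [2].

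**Theorem 8** If a complementarity tree with $E$ leaves refutes $S$, then some refined run ends with at most $E^{\log_23}$ leaves. No bound $O(E^\theta)$ with $\theta<\log_23$ holds in general.

**Proof** Let $\alpha=\log_23$. We prove the bound for any box $\Omega$ such that $Q=P(\Omega)$ is refuted by a tree $T$, using induction on $T$. If $Q$ is empty, one leaf suffices. Otherwise let $I$ be the root index of $T$. Let $T_x$ and $T_y$ be the subtrees below $x_I=0$ and $y_I=0$, with $a$ and $b$ leaves. By symmetry, assume $a\le b$.

If $x_I$ or $y_I$ vanishes on $Q$, the corresponding subtree refutes $Q$. If $x_I$ is positive throughout $Q$, raise its lower bound. Then $y_I=0$ on the new subproblem, which is refuted by $T_y$.

In the remaining case, $Q$ contains a point with $x_I=0$ and, by convexity, a point with $x_Iy_I>0$. Consider the points of $Q$ that satisfy the equations of some leaf of $T_x$, omitting the equation $x_I=0$ imposed at the root of $T$. They form a compact set on which $x_I$ does not vanish. Hence $x_I>\epsilon$ on this set for some $\epsilon>0$.

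On the segment joining the two points above, choose $(\bar x,\bar y)$ with $0<\bar x_I\le\epsilon$ and $\bar y_I>0$, and partition there. Then $T_x$ refutes $P(\Omega^1)$ and $P(\Omega^4)$, and $T_y$ refutes $P(\Omega^2)$. The number of leaves is at most

$$2a^\alpha+b^\alpha\le(a+b)^\alpha .$$

The inequality holds because $(a+b)^\alpha-b^\alpha$ increases with $b$ and equals $2a^\alpha$ at $b=a$.

For sharpness, take $S_1$, which is refuted by the complete tree with $E=2^n$. As long as two indices are unused, the points in the proof of Lemma 7 show that every variable attains its lower bound on $P(\Omega)$. The refinement then has no effect. Every finite refined run therefore has at least $3^{n-1}=E^\alpha/3$ leaves. ∎

## 3. Finite Convergence

The difficulty in the finiteness argument of [1] is that a single index may be used again and again along a chain of boxes $\Omega^1$. We show that this repetition can always be avoided, using basic solutions only and no refinement.

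**Theorem 9** For every $S$ there is a finite basic run in which no index is used twice on a path. It has at most $3^n$ leaves, and this bound is best possible for every $n$.

**Proof** If $S$ has a solution, then $P(\Omega_0)$ has a nonempty face consisting of solutions, and selecting a vertex of that face ends the run. So assume that there is no solution.

Call an index set $A$ an *obstruction* for $\Omega$ if no point of $P(\Omega)$ has $x_iy_i=0$ for all $i\in A$. The set of all indices is an obstruction for $\Omega_0$. We show by induction on $|A|$ that $\Omega$ has a finite basic run using only indices from $A$, each at most once on a path.

If $A$ is empty, then so is $P(\Omega)$. Otherwise choose $I\in A$ and let

$$D=\{(x,y)\in P(\Omega): x_iy_i=0\text{ for all }i\in A\setminus\{I\}\}.$$

If $D$ is empty, then $A\setminus\{I\}$ is an obstruction. If it is not, then $D$ is a union of faces of $P(\Omega)$ on which $x_Iy_I>0$. Since $\sqrt{x_Iy_I}$ is concave, the minimum of $x_Iy_I$ over $D$ is attained at a vertex of $P(\Omega)$. Partition at that vertex, using the index $I$.

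By (2), in each child the product $x_Iy_I$ is at most one quarter of this minimum. None of the three subproblems meets $D$. Hence $A\setminus\{I\}$ is an obstruction for each child, which completes the induction. Sharpness follows from Lemma 7. ∎

Without control of the selected vertices, finiteness can fail at the first degenerate pair. Let

$$M=\begin{pmatrix}1&-1\\0&2\end{pmatrix},\qquad q=\begin{pmatrix}1\\0\end{pmatrix},\qquad\Omega_0=[0,2]^4, \tag{6}$$

and let $S$ be the part of the feasible set of (1) in $\Omega_0$. The matrix is positive definite, though not symmetric. The unique solution is $x=(0,0)$, $y=(1,0)$, and only its second pair is degenerate.

The linearization step of [1] minimizes $\bar y^Tx+\bar x^Ty$ over $S\cap\Omega$. It then minimizes $x^Ty$ on the segment from $(\bar x,\bar y)$ to the point found, and partitions at the result.

**Theorem 10** Suppose that ties in the linear subproblems of (6) are broken by maximizing $y_1$, that the linearization step is applied at every node, and that the largest product is used for branching. Then the algorithm does not terminate.

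**Proof** We show that the only active box always has the form

$$0\le x_1\le a,\qquad 0\le y_1\le b,\qquad 0\le x_2,y_2\le2,$$

with $a>0$ and $1<b\le2$. This holds initially. On $P(\Omega)$ we have $y_1\le1+x_1$ and $x_1/a+y_1/b\le1$. The unique maximizer of $y_1$ is therefore the vertex

$$\bar x=(s,0),\qquad\bar y=(1+s,0),\qquad s=\frac{a(b-1)}{a+b}\in(0,1).$$

The linearized objective is $(1+s)x_1+sy_1$. Its unique minimizer over $S\cap\Omega$ is $x=(0,1)$, $y=(0,2)$. Neither point is a solution.

Put $p=s(1+s)<2$. Along the segment between the two points, $x^Ty=(1-\tau)^2p+2\tau^2$, which is least at $\tau=p/(2+p)$. There the two products are $4p/(2+p)^2$ and $2p^2/(2+p)^2$. The first is larger, so $I=1$, and the partition values are

$$a'=\frac{2s}{2+p}>0,\qquad b'=\frac{2(1+s)}{2+p}\in(1,2).$$

On $P(\Omega^2)$ we would have $y_1=0$ and $x_1>0$, giving $y_2=2(1+x_1)>2$. On $P(\Omega^4)$ we would have $x_1=0$ and $y_1>1$, giving $x_2<0$. Both boxes are fathomed, and $\Omega^1$ has the stated form. ∎

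## 4. Concluding Remarks

The closest lower bounds known to us concern integer programming. Dadush and Tiwari [6] and Dey, Dubey and Molinaro [7] prove exponential bounds for trees that use general disjunctions and linear relaxations. Our set $S_1$ is a version of the cross-polytope used in that work. Basu, Conforti, Di Summa and Jiang [4] separate branching from cutting planes. Cornuéjols and Dubey [5] compare branching with lift-and-project hierarchies, and the count in Theorem 3 is essentially that of their skewed trees. These comparisons concern branching on integer variables. Theorems 3 and 4 compare it with the partitioning of continuous ranges. Their upper bound holds for every standard run, and their lower bound survives probing and moment relaxations together.

Yu, Mitchell and Pang [17] combine complementarity branching with tightened bounds and the triangle inequalities that define $P(\Omega)$, which they call bound cuts. Level 1 covers these ingredients. Theorem 5 adapts the known relation between nested unit propagation and the Horton–Strahler number of a resolution tree; see Gwynne and Kullmann [8]. Using Bonami's inequality to show that rare events have little effect on squares of low degree is also a standard device. Finite variants of rectangular branch-and-bound are known, for example that of Shectman and Sahinidis [15] for separable concave programs. Theorem 9 gives an exact count for the unchanged partition of [1].

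The results have three limitations. First, Theorem 4 does not cover probing on auxiliary or slack variables, nor unrestricted cutting planes. For instance, the $n$ disjunctive cuts $x_i+y_i\le w_i$ refute $S'(n,K)$. Second, the runs in Theorems 8 and 9 need not be standard, and we do not claim that their partitions can be found efficiently. They mark the limit of what a selection rule can achieve. Third, the constant 3 is sharp in terms of the number of violable pairs. We do not know the best constant in terms of the order of $M$.
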